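# A short proof of the tree reduction theorem for radial power networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the tree reduction theorem of Beck, Beck, Levron, Shtof and Tetruashvili. Under an invertibility assumption, the theorem describes the feasible set of a curved radial network through that of a smaller network. The proof uses one observation twice: a voltage–current pair with nonzero voltage is determined, up to a common phase, by its voltage magnitude and its power. The original statement tacitly excludes zero voltage at the node via which the network is reduced. We show that its conclusion has to be amended in that case, and our proof covers the amendment as well.

## 1 Introduction

The steady states of an alternating current network are the solutions of a system of quadratic equations, and the optimal power flow problem asks for the best such state within given operating limits. Beck, Beck, Levron, Shtof and Tetruashvili [3] solve this nonconvex problem globally, up to discretization, for a class of networks whose graph is a tree. Their method repeatedly absorbs a group of sibling leaves into their parent. It is justified by the *tree reduction theorem* [3, Theorem 1], which states that, under an invertibility assumption, such a step loses no information about the feasible set.

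The formulas in the theorem belong to the branch flow model of Baran and Wu [1, 2], which relates the voltage magnitudes and powers at the two ends of a line. Farivar and Low [5] proved that on a tree the phases omitted by this model can be recovered. The tutorial [7] treats this result together with the equivalence of the various power flow models. Dvijotham et al. [4] use the same equations to eliminate nodes from the leaves upward by dynamic programming.

The only proof of the tree reduction theorem that we know of is the original one [3, Sect. 5]. It first shows, by a separate computation in each direction, that the power flow equations are equivalent to five relations adapted to a single leaf. It then iterates this lemma over the leaves and passes through seven successive systems of constraints.

Our proof avoids these computations by working with currents. In terms of voltage magnitude and power, crossing a line of impedance $z$ is a nonlinear operation. In terms of voltage and current, it is the invertible linear map
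$$(v,c)\mapsto (v-zc,\,c).$$
The two descriptions differ only by a phase, and a linear map commutes with a change of phase. A leaf constraint can therefore be moved to the parent by three immediate equivalences, which prove both directions at once. It then remains to add up the powers arriving at the parent.

The ingredients are classical. The map above is the transmission (ABCD) description of a series impedance [6]. Lemma 1 below is a form of the fact that a rank-one matrix $\mathbf{x}\mathbf{x}^H$ determines $\mathbf{x}$ up to a phase, which is familiar from semidefinite relaxations [7]. It takes the place of phase recovery in [5]. The theorem and its terminology are due to [3], and our contribution is the argument and the treatment of zero voltage. No result from the cited works is used in the proof.

### 1.1 Paper layout

Sections 2 and 3 recall the model and the definitions. Section 4 states the theorem and gives an example concerning zero voltage. The entire proof is in Sect. 5.

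### 1.2 Mathematical notation

Vectors are set in bold, $i$ is the imaginary unit, and $w^*$ is the conjugate of $w\in\mathbb{C}$. The neighbors of a node $k$ form the set $N_k$. In a rooted tree $T$, the children of $j$ form the set $\mathbf{Ch}_T(j)$, and a *leaf* is a node with no children. In particular, the root is a leaf only in a one-node tree. For functions $f,g$ on $[0,1]$, we write $\mathbf{image}(f)=\{f(t):t\in[0,1]\}$ and $\mathbf{image}(f,g)=\{(f(t),g(t)):t\in[0,1]\}$. A function is called *invertible* if it is injective, and its inverse is then defined on its image.

## 2 Power system modeling

Consider an undirected graph on the nodes $1,\dots,n$. An *impedance function* $Z$ gives each edge $\{k,\ell\}$ a nonzero complex number $z_{k\ell}=z_{\ell k}$. If the node voltages are $\mathbf{v}\in\mathbb{C}^n$, then the current from $k$ to a neighbor $\ell$ is $(v_k-v_\ell)/z_{k\ell}$, and the power injected at $k$ is
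$$s_k=v_k\sum_{\ell\in N_k}\left(\frac{v_k-v_\ell}{z_{k\ell}}\right)^{*},\qquad k=1,\dots,n. \tag{1}$$
These are the power flow equations [3, (2)–(3)], with the entries of the admittance matrix written out. We abbreviate them as $\mathbf{s}=\mathcal{Q}_Z(\mathbf{v})$.

## 3 Terminology

### 3.1 Power networks

**Definition 1** (*power network, feasible vector*) A **power network** $P=(G,Z,\mathcal{C}_1,\dots,\mathcal{C}_n)$ consists of a graph $G$ on $\{1,\dots,n\}$, an impedance function $Z$, and sets $\mathcal{C}_k\subseteq\mathbb{R}\times\mathbb{C}$. A vector $\mathbf{v}\in\mathbb{C}^n$, with $\mathbf{s}=\mathcal{Q}_Z(\mathbf{v})$, is **feasible** if $\arg(v_1)=0$ and
$$(|v_k|,s_k)\in\mathcal{C}_k,\qquad k=1,\dots,n.$$
The feasible vectors form the set $\mathcal{F}_v(P)$.

We call $(|v_k|,s_k)\in\mathcal{C}_k$ *the constraint at $k$*, and we use the convention $\arg(0)=0$.

### 3.2 Tree reductions and curved radial networks

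**Definition 2** (*tree reduction*) A node $j$ of a rooted tree $T$ is **reducible** if it has children and all of them are leaves. Deleting these children and their edges gives the **reduction of $T$ via $j$**.

**Definition 3** (*curved radial network*) A power network whose graph is a tree rooted at node $1$ is a **curved radial network** (CRN) if its sets have the following forms:

- If $k$ is a leaf, then $\mathcal{C}_k=\mathbf{image}(\nu_k,\sigma_k)$ with continuous $\nu_k:[0,1]\to(0,\infty)$ and $\sigma_k:[0,1]\to\mathbb{C}$.
- If $k\neq1$ is not a leaf, then $\mathcal{C}_k=[V_k^{\min},V_k^{\max}]\times\{\hat s_k\}$ with $\hat s_k\in\mathbb{C}$.
- If the root is not a leaf, then $\mathcal{C}_1=[V_1^{\min},V_1^{\max}]\times\mathbb{C}$.

Here $0\le V_k^{\min}<\infty$ and $0<V_k^{\max}\le\infty$.

## 4 The tree reduction theorem

**Theorem 1** (tree reduction) *Let $P=(T,Z,\mathcal{C}_1,\dots,\mathcal{C}_n)$ be a CRN with $n\ge2$, and let $j$ be a reducible node, with the nodes numbered so that $K=\mathbf{Ch}_T(j)=\{j+1,\dots,n\}$. For $k\in K$ and $t\in[0,1]$ put*
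$$\tilde\nu_k(t)=\left|\nu_k(t)-z_{kj}\frac{\sigma_k(t)^*}{\nu_k(t)}\right|,\qquad \tilde\sigma_k(t)=\sigma_k(t)-z_{kj}\frac{|\sigma_k(t)|^2}{\nu_k(t)^2}. \tag{2}$$
*Suppose that every $\tilde\nu_k$ is invertible, and put*
$$\phi_k=\tilde\sigma_k\circ\tilde\nu_k^{-1},\qquad U_j=[V_j^{\min},V_j^{\max}]\cap\bigcap_{k\in K}\mathbf{image}(\tilde\nu_k). \tag{3}$$
*If $U_j=\emptyset$, then $\mathcal{F}_v(P)=\emptyset$. Otherwise $U_j$ is a compact interval $[\nu_j^{\min},\nu_j^{\max}]$. In that case define*
$$\nu_j(t)=(1-t)\nu_j^{\min}+t\nu_j^{\max},\qquad \sigma_j(t)=\begin{cases}\hat s_j+\sum_{k\in K}\phi_k(\nu_j(t)),& j\ne1,\\ 0,& j=1,\end{cases} \tag{4}$$
*and let $P'=(T',Z',\mathcal{C}_1,\dots,\mathcal{C}_{j-1},\mathcal{C}_j')$, where $T'$ is the reduction of $T$ via $j$, $Z'$ is the restriction of $Z$ to $T'$, and $\mathcal{C}_j'=\mathbf{image}(\nu_j,\sigma_j)$. Then $P'$ is a CRN exactly when $0\notin U_j$. Whether or not $0\in U_j$, we have $\mathbf{v}\in\mathcal{F}_v(P)$ if and only if both of the following hold:*

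1. *$\mathbf{v}'=(v_1,\dots,v_j)^T\in\mathcal{F}_v(P')$;*
2. *for every $k\in K$,*
$$v_k=v_j+z_{kj}\left(\frac{\phi_k(|v_j|)}{v_j}\right)^{*}\qquad\text{if } v_j\ne0, \tag{5}$$
$$|v_k|=\nu_k\big(\tilde\nu_k^{-1}(0)\big)\qquad\text{if } v_j=0. \tag{6}$$

Condition 1 implies $|v_j|\in U_j$, so the expressions in condition 2 are defined.

The hypotheses are those of [3, Theorem 1]. The conclusion there presupposes $0\notin U_j$, since it calls $P'$ a CRN and divides by $v_j$. When $0\notin U_j$, which is automatic if $V_j^{\min}>0$, alternative (6) never occurs and Theorem 1 is exactly the original statement. The next example shows that the hypotheses do allow $0\in U_j$, and that an amendment is then unavoidable.

### 4.1 Example

Take the path $1-2-3$ with unit impedances and
$$\mathcal{C}_1=\{1\}\times\mathbb{C},\qquad \mathcal{C}_2=[0,1]\times\{0\},\qquad \nu_3(t)=1,\quad\sigma_3(t)=1+it.$$
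For $j=2$, the function $\tilde\nu_3(t)=t$ is invertible and $U_2=[0,1]$. Every vector $\mathbf{v}=(1,0,\omega)^T$ with $|\omega|=1$ has $\mathbf{s}=(1,0,1)^T$ and is feasible. Hence no formula can recover $v_3$ from $(v_1,v_2)$. Only $|v_3|$ is determined, as (6) asserts.

## 5 Proof of the tree reduction theorem

For a voltage–current pair $(v,c)\in\mathbb{C}^2$, let
$$\pi(v,c)=(|v|,\,vc^*)$$
be its voltage magnitude and power. Write $(v,c)\sim(u,d)$ if $(v,c)=(\omega u,\omega d)$ for some $\omega\in\mathbb{C}$ with $|\omega|=1$.

**Lemma 1** *If $v\neq0$ or $u\ne0$, then $\pi(v,c)=\pi(u,d)$ if and only if $(v,c)\sim(u,d)$.*

*Proof* Either side implies $v=\omega u\neq0$ for a unique $\omega$ with $|\omega|=1$. Given this, $vc^*=ud^*$ means $\omega c^*=d^*$, that is, $c=\omega d$. ∎

*Proof of Theorem 1* Fix any $\mathbf{v}\in\mathbb{C}^n$, and let $\mathbf{s}=\mathcal{Q}_Z(\mathbf{v})$ and $\mathbf{s}'=\mathcal{Q}_{Z'}(\mathbf{v}')$. For $k\in K$, let $c_k=(v_k-v_j)/z_{kj}$ be the current from $k$ to $j$. By (1),
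$$s_k=v_kc_k^*\quad(k\in K),\qquad s_j'=s_j+\sum_{k\in K}v_jc_k^*,\qquad s_\ell'=s_\ell\quad(\ell<j). \tag{7}$$

**The children.** We claim that for each $k\in K$:

> $(*)$ The constraint at $k$ holds if and only if $|v_j|\in\mathbf{image}(\tilde\nu_k)$ and condition 2 holds for this $k$. When it holds, $v_jc_k^*=\phi_k(|v_j|)$.

Fix $t\in[0,1]$. Write $\nu,\sigma,\tilde\nu,\tilde\sigma$ for the values at $t$ of the functions with index $k$, and put $z=z_{kj}$ and $d=\sigma^*/\nu$. By the choice of $d$ and by (2),
$$(\nu,\sigma)=\pi(\nu,d),\qquad(\tilde\nu,\tilde\sigma)=\pi(\nu-zd,\,d).$$
If $v_j\neq0$, it follows that
$$\begin{aligned}(|v_k|,s_k)=(\nu,\sigma)&\iff(v_k,c_k)\sim(\nu,d)\\&\iff(v_j,c_k)\sim(\nu-zd,\,d)\\&\iff(|v_j|,\,v_jc_k^*)=(\tilde\nu,\tilde\sigma).\end{aligned} \tag{8}$$
The first and third steps are Lemma 1. The second applies the invertible linear map $(v,c)\mapsto(v-zc,c)$ to both pairs. As $\tilde\nu_k$ is invertible, the last line of (8) holds for some $t$ exactly when $|v_j|\in\mathbf{image}(\tilde\nu_k)$ and $v_jc_k^*=\phi_k(|v_j|)$. Since $v_k=v_j+zc_k$, this equation is equivalent to (5), and $(*)$ follows.

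If $v_j=0$, the first two steps of (8) remain valid, and its second line says that $\nu=zd$ and $|c_k|=|d|$. Since now $v_k=zc_k$, this is equivalent to $\tilde\nu=0$ and $|v_k|=\nu$. Such a $t$ exists exactly when $0\in\mathbf{image}(\tilde\nu_k)$ and (6) holds. For that $t$ we have $\phi_k(0)=(\nu-zd)d^*=0=v_jc_k^*$, which completes the proof of $(*)$.

**The reduced network.** By $(*)$ and the constraint at $j$, a feasible $\mathbf{v}$ has $|v_j|\in U_j$. This settles the case $U_j=\emptyset$, so let $U_j\ne\emptyset$. Each $\tilde\nu_k$ is a continuous injection on $[0,1]$, so its image is a compact interval and its inverse is continuous. Hence $U_j$ is a compact interval and $\nu_j,\sigma_j$ are continuous. The only new leaf of $T'$ is $j$, and the first coordinates of the points of $\mathcal{C}_j'$ form $U_j$. Thus $P'$ is a CRN exactly when $0\notin U_j$.

**The parent.** Both sides of the asserted equivalence imply the constraints at all $k\in K$: feasibility does so by definition, and conditions 1 and 2 do so by $(*)$. We may therefore assume these constraints. By $(*)$ and (7), condition 2 then holds, $|v_j|$ lies in every $\mathbf{image}(\tilde\nu_k)$, and
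$$s_j'=s_j+\sum_{k\in K}\phi_k(|v_j|). \tag{9}$$
It remains to show that $\mathbf{v}\in\mathcal{F}_v(P)$ if and only if $\mathbf{v}'\in\mathcal{F}_v(P')$. The two networks share the condition $\arg(v_1)=0$ and, by (7), the constraints at all $\ell<j$. At $j$, the voltage requirements $|v_j|\in[V_j^{\min},V_j^{\max}]$ and $|v_j|\in U_j$ are equivalent by (3). If $j\neq1$, the power requirements $s_j=\hat s_j$ and $s_j'=\hat s_j+\sum_{k\in K}\phi_k(|v_j|)$ are equivalent by (9). If $j=1$, both power requirements hold automatically, because $s_1$ is unrestricted and $s_1'=0$ in a network without edges. ∎
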